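# Finite-sample distribution and almost sure bounds for symmetric line search with a random starting point

Claude

*Autonomous unpublished manuscript*

Pronzato, Wynn and Zhigljavsky expressed the length of the uncertainty interval left by $N$ iterations of a symmetric line search through the continued fraction of the first test point. For a uniformly distributed first point, this paper determines both tails of the distribution of that length, with a relative error that tends to zero as $N\to\infty$. The estimates are uniform over all reduction factors in $[R^N,1)$, where $R<1$ is any fixed number larger than the Golden-Section ratio. They join the long stalls caused by intermittency, the typical runs and the rare runs with exponential convergence. Two series tests, valid under monotonicity conditions, then decide which upper and lower bounds on the length eventually hold for almost all starting points. One consequence is an iterated-logarithm law with explicit constants.

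*Keywords*: continued fraction; Farey map; Golden Section; large deviations; line search; stable law.

## 1. Introduction

After renormalization, the test points of a symmetric line search, such as the Golden-Section (GS) method, follow the Farey map. Pronzato *et al.* (2001, Theorem 1) used this to write the length $L_{N+1}$ of the uncertainty interval after $N$ iterations in terms of the continued fraction of the first test point $e_1$. They also showed that $\Lambda_N=\log(L_1/L_{N+1})$ is $o(N)$ for almost all $e_1$. Their formula treats one starting point at a time. Here we find the proportion of starting points that reach a given precision in $N$ iterations.

Several other results bear on this question, because $(L_{N+1}/L_1)^2$ is within a factor $N+1$ of the length of the Stern–Brocot interval of order $N$ containing $e_1$. By Berthé *et al.* (2022, Theorem 2.4), $\Lambda_N\sim \pi^2N/(12\log N)$ in probability but not almost surely. The almost sure upper limit of $\Lambda_N\log N/N$ follows from Diamond & Vaaler (1986). Kesseböhmer & Stratmann (2007) give the Hausdorff dimension of the points with a prescribed exponential rate. Heinrich (1987) and Hensley (2000) prove a stable law for sums of partial quotients, with an additive error that exceeds the probabilities far out in either tail. Kesseböhmer & Slassi (2008) estimate the probability of long gaps between these sums.

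The main result, Theorem 1, gives both $\mathsf P(\Lambda_N\ge t)$ and $\mathsf P(\Lambda_N<t)$ up to a factor $1+o(1)$ when $e_1$ is uniform. It holds uniformly for $0<t\le N\log(1/R)$, with $R$ fixed strictly between the GS ratio and 1. Rates tending to the GS ratio are not covered. Theorem 2 gives necessary and sufficient conditions, under monotonicity assumptions, for almost sure bounds. In particular, define $Z_N$ by

$$
\Lambda_N=\frac{\pi^2}{12}\,\frac{N}{\log N-\log\log N-\gamma+Z_N}, \tag{1}
$$

where $\gamma$ is Euler's constant. Then $Z_N$ tends in law to Landau's distribution, and almost surely

$$
\liminf_{N\to\infty}\,(Z_N+\log\log\log N)=-1 .
$$

The limit law alone can be deduced from Heinrich's or Hensley's theorem, and the test for slow runs is close to the classical Borel–Bernstein theorem. The principal contributions are the uniform relative estimates and the test for fast runs. For analogues with independent increments see Jain & Pruitt (1987) and Berger (2019) on the two tails, and Mijnheer (1975) on series tests.

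Section 2 recalls the formula for $L_{N+1}$. Section 3 obtains its moments from a transfer operator, uniformly down to order zero. The distribution is derived in Section 4 and the almost sure behaviour in Section 5.

## 2. Symmetric algorithms and continued fractions

### 2.1 *The length of the uncertainty interval*

A second-order algorithm compares the values of a uniextremal function at two points of the current interval and deletes an end segment. It is *symmetric* if each new point is the mirror image of the surviving one in the remaining interval. The lengths then depend only on $e_1$. Throughout, $L_1=1$ and $e_1$ is uniform on $(0,1)$.

Put $\epsilon_1=e_1$, $a_j=\lfloor1/\epsilon_j\rfloor$, $\epsilon_{j+1}=1/\epsilon_j-a_j$, and

$$
n_j=a_1+\dots+a_j,\qquad S_j=-\log(\epsilon_1\cdots\epsilon_j),\qquad n_0=S_0=0 .
$$

Theorem 1 of Pronzato *et al.* (2001) states that

$$
\Lambda_N=S_j-\log[1-(N-n_j)\epsilon_{j+1}],\qquad n_j\le N<n_{j+1}. \tag{2}
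$$

The sequence $(\Lambda_N)$ increases, and $\Lambda_{n_j}=S_j$. We write

$$
\varphi=\frac{\sqrt5-1}{2},\qquad \alpha_*=\log\frac1\varphi,\qquad \kappa=\frac{\pi^2}{12},\qquad \rho=\frac{\kappa}{\log2}>1 .
$$

The optimality of Fibonacci search (their Corollary 2) gives $\Lambda_N\le N\alpha_*+O(1)$.

We need some standard facts (see Khinchin, 1964). If $q_j$ is the denominator of $[a_1,\dots,a_j]$, with $q_0=1$ and $q_{-1}=0$, then

$$
e^{S_j}=q_j+q_{j-1}\epsilon_{j+1}\in[q_j,2q_j],\qquad S_j\ge\lfloor j/2\rfloor\log2 . \tag{3}
$$

For fixed $a_1,\dots,a_j$ one has $|de_1/d\epsilon_{j+1}|=e^{-2S_j}$. Hence, for Borel sets $B$,

$$
\tfrac12\mathsf P(e_1\in B)\le \mathsf P(\epsilon_{j+1}\in B\mid a_1,\dots,a_j)\le2\mathsf P(e_1\in B). \tag{4}
$$

The Gauss map $\epsilon_j\mapsto\epsilon_{j+1}$ is ergodic, with invariant density $h(y)=1/[(1+y)\log2]$.

### 2.2 *Landau's distribution*

Let $Z$ have the totally skewed stable law of index one given by $\mathsf Ee^{-wZ}=w^w$ for $\Re w\ge0$. Put

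$$
G(v)=\mathsf P(Z\le-1-\log v),\qquad v>0 .
$$

The density of $Z$ is positive and bounded, and its tail expansions (Zolotarev, 1986, Chapter 2) give

$$
G(v)\sim\frac{e^{-v}}{\sqrt{2\pi v}}\quad(v\to\infty),\qquad 1-G(v)\sim\frac1{\log(1/v)}\quad(v\to0). \tag{5}
$$

Define $\psi(\theta)=\theta[\log(1/\theta)-\gamma]$ and

$$
W(t,N)=\max_{\theta>0}\Big[\frac t\kappa\psi(\theta)-N\theta\Big]=\frac t\kappa\exp\Big(-1-\gamma-\frac{\kappa N}t\Big). \tag{6}
$$

This function increases in $t$ and decreases in $N$. For $|\eta|\le\frac12$,

$$
\log W((1+\eta)t,N)-\log W(t,N)=O\big(|\eta|(1+N/t)\big). \tag{7}
$$

## 3. Relation with a transfer operator

### 3.1 *The spectrum*

Let $\mathcal B$ be the space of functions continuous on $|y-1|\le\frac32$ and holomorphic inside, with the supremum norm. Define

$$
\mathcal L_{s,\theta}f(y)=\sum_{a\ge1}e^{-\theta a}(a+y)^{s-2}f\Big(\frac1{a+y}\Big).
$$

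This is a weighted form of the operator of Mayer (1990). Its use for the Farey map follows Prellberg & Slawny (1992) and Bandtlow *et al.* (2010).

The maps $y\mapsto1/(a+y)$ send the disc into $|y-1|\le1$. Thus, for $\Re\theta>0$, the operator is compact and holomorphic in $(s,\theta)$. For $|s|\le\frac12$ it extends continuously to $\Re\theta=0$. We use only these parameters. A change of variables gives

$$
\mathsf E\big[e^{sS_j-\theta n_j}g(\epsilon_{j+1})\big]=\int_0^1g\,\mathcal L^j_{s,\theta}1\,dy,\qquad g\in L^1(0,1). \tag{8}
$$

LEMMA 1

(i) For real $(\sigma,\vartheta)$, the spectral radius $\lambda(\sigma,\vartheta)$ is a simple eigenvalue, and all other eigenvalues have smaller modulus. Its spectral projection satisfies $\Pi1>0$ on $[0,1]$. Also, $\lambda$ is non-decreasing in $\sigma$, and $\lambda(\sigma,\vartheta+\eta)\le e^{-\eta}\lambda(\sigma,\vartheta)$ for $\eta>0$.

(ii) Suppose $\lambda(\Re s,\Re\theta)\le1$. Then $\mathrm{Id}-\mathcal L_{s,\theta}$ is invertible, unless $\lambda(\Re s,\Re\theta)=1$, $\Im s=0$ and $\Im\theta\in2\pi\mathbb Z$.

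*Proof.* (i) Among the functions in $\mathcal B$ that are real on $[0,1]$, consider the cone of those non-negative there. Its interior consists of those positive there. If $f$ is in the cone and $\mathcal L_{\sigma,\vartheta}f(y)=0$ for some $y\in[0,1]$, the zeros of $f$ accumulate at $0$, so $f=0$. The compact operator therefore maps non-zero elements of the cone into its interior.

The strong Krein–Rutman theorem (Deimling, 1985, §19) now gives a simple, strictly dominant eigenvalue with positive eigenfunction and eigenfunctional. The comparisons follow from $\lambda=\lim_j(\mathcal L^j1(0))^{1/j}$.

(ii) Put $\sigma=\Re s$, $\vartheta=\Re\theta$ and $f_0=\Pi_{\sigma,\vartheta}1$. If invertibility fails, then $\mathcal L_{s,\theta}f=f$ for some $f\neq0$. Put $u=f/f_0$, let $y$ maximize $|u|$ on $[0,1]$, and set

$$
p_a=e^{-\vartheta a}(a+y)^{\sigma-2}\frac{f_0(1/(a+y))}{f_0(y)},\qquad
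\zeta_a=e^{-(\theta-\vartheta)a}(a+y)^{s-\sigma}\frac{u(1/(a+y))}{u(y)}. \tag{9}
$$

Then $\sum p_a=\lambda\le1$, $\sum p_a\zeta_a=1$ and $|\zeta_a|\le1$. Hence $\lambda=1$ and every $\zeta_a=1$. By continuity of $u$ at $0$, the sequence $e^{-ia\Im\theta}(a+y)^{i\Im s}$ converges as $a\to\infty$. Ratios of consecutive terms give $\Im\theta\in2\pi\mathbb Z$, and then $\Im s=0$. □

### 3.2 *Expansion at the origin*

At $(0,0)$ one has $\lambda=1$ and $\Pi f=h\int_0^1f$. Near any real parameter, $\lambda$ and $\Pi$ also denote the perturbed eigenvalue and projection.

LEMMA 2 There are $\delta>0$ and $r<1$ with the following property. For $|s|,|\theta|\le\delta$ and $\Re\theta\ge0$, with $\Delta=|s|+|\theta|^{3/4}$, one has $\|\mathcal L^j_{s,\theta}-\lambda^j\Pi\|=O(r^j)$, $\Pi1=h+O(\Delta)$, and

$$
F(s,\theta):=(1-\lambda)\log2=\psi(\theta)-\kappa s+O(|s|^2+|\theta|^{3/2}), \tag{10}
$$

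$$
\mathsf Ee^{sS_j-\theta n_j}=\lambda^j(1+O(\Delta))+O(r^j\Delta). \tag{11}
$$

*Proof.* For $|s|\le\frac1{10}$ we have $|e^{-\theta a}-1|\le2(|\theta|a)^{3/4}$ and $(a+y)^s-1=O(|s|a^{1/5})$. Thus $\|\mathcal L_{s,\theta}-\mathcal L_{0,0}\|=O(\Delta)$.

Perturbation of a simple isolated eigenvalue (Kato, 1966) shows that $\Pi$ changes by $O(\Delta)$ and that $\mathcal L^j-\lambda^j\Pi$ changes by $O(r^j\Delta)$. With (8) this proves everything except (10). It also gives

$$
\lambda=\int_0^1\mathcal L_{s,\theta}h+O(\Delta^2)=\int_0^1x^{-s}e^{-\theta\lfloor1/x\rfloor}h(x)\,dx+O(\Delta^2).
$$

The product $(x^{-s}-1)(e^{-\theta\lfloor1/x\rfloor}-1)$ has integral $O(\Delta^2)$ against $h$, and $\int(x^{-s}-1)h=\rho s+O(|s|^2)$. Finally,

$$
\log2\int_0^1(1-e^{-\theta\lfloor1/x\rfloor})h\,dx=(e^\theta-1)\sum_{k\ge1}e^{-k\theta}\log(1+1/k).
$$

Since $\sum_k[1/k-\log(1+1/k)]=\gamma$,

$$
\sum_{k\ge1}e^{-k\theta}\log(1+1/k)=\log(1/\theta)-\gamma+O(|\theta|^{3/4}). \tag{12}
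$$

These estimates give (10). □

Put $m_j=j/\log2$, $U_j(\theta)=m_j\psi(\theta)-\theta n_j$ and $X_j=W(\rho j,n_j)$. By (6),

$$
U_j(\theta)=m_j\theta\Big(1+\log\frac{X_j}{m_j\theta}\Big)\le X_j,\qquad\theta>0. \tag{13}
$$

Part (iii) of the next lemma is a weak form of the theorem of Heinrich (1987) and Hensley (2000).

LEMMA 3

(i) $\mathsf P(|S_j-\rho j|>j^{2/3})=O(\exp(-j^{1/6}))$.

(ii) $\mathsf Ee^{U_j(\theta)}=O(1)$ for $0<\theta\le j^{-2/3}$.

(iii) $\mathsf P(X_j\ge v)=G(v)+O(j^{-1/2})$, uniformly in $v>0$.

*Proof.* We may take $j$ large. For (i), use (10), (11) and Markov's inequality with $\theta=0$ and $s=\pm j^{-1/2}$. For (ii), take $s=0$.

For (iii), take $s=0$ and $\theta=i\xi/m_j$ with $|\xi|\le\sqrt j$. The variable $Y=-1-\log X_j=n_j/m_j-\log m_j+\gamma$ satisfies

$$
\mathsf Ee^{-i\xi Y}=(i\xi)^{i\xi}\exp\big(O(|\xi|^{3/2}j^{-1/2}+|\xi/j|^{3/4})\big)+O(r^j|\xi|^{3/4}).
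$$

Since $|(i\xi)^{i\xi}|=e^{-\pi|\xi|/2}$, Esseen's smoothing inequality gives the result. □

### 3.3 *Moments of $L_{N+1}$*

Define

$$
g_{s,\theta}(y)=\sum_{k\ge0}e^{-k\theta}(1-ky)^{-s}\,\mathbf 1\{y\le1/(k+1)\}.
$$

In the $k$th term $1/(k+1)\le1-ky\le1$, so $g_{s,\theta}$ is a holomorphic $L^1$-valued function for $\Re\theta>0$. By (2) and (8), for large $\Re\theta$,

$$
M(s,\theta):=\sum_{N\ge0}e^{-N\theta}\,\mathsf Ee^{s\Lambda_N}=\int_0^1g_{s,\theta}\,(\mathrm{Id}-\mathcal L_{s,\theta})^{-1}1\,dy .
$$

The right side continues $M$ wherever the inverse exists. For large $c$,

$$
\mathsf Ee^{s\Lambda_N}=\frac1{2\pi i}\int_{c-i\pi}^{c+i\pi}M(s,\theta)e^{N\theta}\,d\theta. \tag{14}
$$

When the segment is moved to the left, the horizontal contributions cancel by periodicity.

Let $\sigma>0$. By (10) and monotonicity in $\sigma$, we have $\lambda(\sigma,\vartheta)>1$ for small $\vartheta>0$. Lemma 1(i) then gives a unique $\Theta(\sigma)>0$ with $\lambda(\sigma,\Theta(\sigma))=1$. The function $\Theta$ is analytic because $\partial_\vartheta\lambda\le-\lambda$. Also $\Theta(0+)=0$, because $\lambda(0,\vartheta)<1$ for $\vartheta>0$.

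LEMMA 4 Let $\sigma>0$. For some $\eta>0$ and all complex $s$ near $\sigma$,

$$
\mathsf Ee^{s\Lambda_N}=A(s)e^{N\Theta(s)}+O(e^{N(\Theta(\sigma)-\eta)}), \tag{15}
$$

where $A$ is holomorphic and $A(\sigma)>0$. Near any point $\sigma+i\tau$ with $\tau\ne0$, an estimate of this form holds without the first term. Moreover, $\Theta''(\sigma)>0$.

*Proof.* Put $\vartheta=\Theta(\sigma)$. For $s=\sigma+i\tau$, Lemma 1(ii) shows that the inverse exists on $\Re\theta\ge\vartheta$, $|\Im\theta|\le\pi$, except at $(\sigma,\vartheta)$. Near that point it equals $\Pi/(1-\lambda)$ plus a holomorphic operator.

By compactness, for nearby $s$ we can move (14) to $\Re\theta=\vartheta-\eta$. No pole is crossed if $\tau\neq0$. If $\tau=0$ we cross the simple pole $\Theta(s)$, where $M$ has residue

$$
A(s)=-\frac1{\partial_\theta\lambda}\int_0^1g_{s,\Theta(s)}\,\Pi1\,dy .
$$

This is positive for real $s$.

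Suppose $\Theta''(\sigma)=0$, so that $\Theta(\sigma+i\tau)=\vartheta+i\alpha\tau+O(|\tau|^3)$ with $\alpha$ real. Use (9) with this $\vartheta$, $s=\sigma+i\tau$, $\theta=\Theta(s)$ and $f=\Pi_{s,\theta}1$. Then $u=1+O(|\tau|)$ on $[0,1]$, $\sum p_a=\sum p_a\zeta_a=1$ and $|\zeta_a|\le e^{O(a|\tau|^3)}$. As $p_a$ decays exponentially,

$$
\sum p_a|\zeta_a-1|^2=\sum p_a|\zeta_a|^2-1=O(|\tau|^3).
$$

Thus $\zeta_a-1=o(|\tau|)$ for each fixed $a$. But (9) gives

$$
\liminf_{\tau\to0}\frac{|\zeta_a-1|}{|\tau|}\ge\min_{0\le y\le1}|\alpha a-\log(a+y)|-c,
$$

with $c$ independent of $a$. For large $a$ this is a contradiction. □

Lemma 4 is not uniform as $\sigma\to0$, because the pole approaches the singularity of $\psi$. The next lemma supplies the missing uniformity. From now on write $\vartheta=\Theta(\sigma)$ and $\ell=\log(1/\vartheta)$. By (10),

$$
\kappa\sigma=\psi(\vartheta)+O(\vartheta^{3/2})\sim\vartheta\ell\qquad(\sigma\to0). \tag{16}
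$$

LEMMA 5 Fix $K>1$. For small $\sigma$, the functions $\Theta(\sigma w)$ and $A(\sigma w)$ continue holomorphically to $|w|<K$, $\Re w>\frac34$. Uniformly in these $w$ and in $N\ge1$, as $\sigma\to0$,

$$
\mathsf Ee^{\sigma w\Lambda_N}=A(\sigma w)e^{N\Theta(\sigma w)}+O(\vartheta^{-2}e^{N\vartheta/2}),\qquad A(\sigma w)\to1, \tag{17}
$$

$$
\Theta(\sigma w)=w\vartheta+\frac\vartheta\ell\,[w\log w+o(1)]. \tag{18}
$$

*Proof.* Put $s=\sigma w$. Since $\psi(w\vartheta)=w\psi(\vartheta)-\vartheta w\log w$, equations (10) and (16) give

$$
F(s,\theta)=[\psi(\theta)-\psi(w\vartheta)]-\vartheta w\log w+O(|\theta|^{3/2})+O_K(\vartheta^{3/2}). \tag{19}
$$

Let $\mathcal D$ be the convex set $\Re\theta\ge\vartheta/2$, $|\theta|\le\delta$. For small fixed $\delta$ we have $\Re\psi'(\theta)\ge\frac12\log(1/|\theta|)$ on $\mathcal D$. Integration along a segment gives

$$
|\psi(\theta)-\psi(w\vartheta)|\ge\tfrac12|\theta-w\vartheta|\log\frac1{\max(|\theta|,|w|\vartheta)}.
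$$

Suppose $\theta\in\mathcal D$ and $|\theta-w\vartheta|\ge\vartheta/\sqrt\ell$. If $|\theta|\le2K\vartheta$, the right side is at least $\frac14\vartheta\sqrt\ell$. Otherwise it is at least $\frac14|\theta|\log(1/|\theta|)\ge\frac14\vartheta\ell$. In both cases it exceeds twice the modulus of the remaining terms in (19), provided $\delta$ and then $\sigma$ are small.

Thus $|F|\ge\vartheta$ at these points. By Rouché's theorem, $F$ has exactly one zero in the disc $|\theta-w\vartheta|<\vartheta/\sqrt\ell$. This zero is simple and equals $\vartheta$ at $w=1$, so it continues $\Theta(\sigma w)$.

On this disc $\psi'=\ell+O(1)$, and setting $F=0$ in (19) gives (18). Cauchy's estimate for the error in (10), on discs of radius $\vartheta/8$, gives $\partial_\theta F=\ell+O(1)$ there.

For $\Re\theta\ge\vartheta/2$,

$$
\|g_{0,\theta}\|_1\le\sum_k\frac{e^{-k\vartheta/2}}{k+1}=O(\ell),\qquad
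\|g_{s,\theta}-g_{0,\theta}\|_1\le|s|\sum_k\frac{e^{-k\vartheta/2}\log(k+1)}{(k+1)^{1-|s|}}=o(1).
$$

At the zero, (12) gives $\int g_{0,\theta}h\sim\ell/\log2$. Since $\Pi1\to h$, the residue $A=\log2\int g_{s,\theta}\Pi1/\partial_\theta F$ tends to $1$.

On the set $\Re\theta\ge0$, $|\Im\theta|\le\pi$, $|\theta|\ge\delta$, the inverse of $\mathrm{Id}-\mathcal L_{s,\theta}$ is uniformly bounded for small $s$. This follows from Lemma 1(ii) at $s=0$, continuity, and the decay of the operator as $\Re\theta\to\infty$. We can therefore move (14) to $\Re\theta=\vartheta/2$, where $M=O(\ell/\vartheta)$. This proves (17). □

## 4. Finite-sample performance

### 4.1 *The rate function*

For $\alpha=\Theta'(\sigma)$ define

$$
I(\alpha)=\sigma\alpha-\Theta(\sigma),\qquad C(\alpha)=A(\sigma)\sqrt{\frac{I(\alpha)}{\sigma^2\Theta''(\sigma)}} .
$$

Both functions are continuous and positive, by Lemma 4 and $\Theta(0+)=0$.

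LEMMA 6 The function $\Theta'$ maps $(0,\infty)$ increasingly onto $(0,\alpha_*)$. As $\alpha\to0$,

$$
C(\alpha)\to1,\qquad I(\alpha)=\frac\alpha\kappa\,e^{-1-\gamma-\kappa/\alpha}\big[1+O(e^{-\kappa/(2\alpha)})\big]. \tag{20}
$$

In particular, $NI(t/N)\sim W(t,N)$ when $t/N\to0$.

*Proof.* By holomorphy, (18) can be differentiated in $w$. Locally uniformly in $\Re w>\frac34$, this gives

$$
\sigma\alpha-\vartheta\sim\frac\vartheta\ell,\qquad\sigma^2\Theta''(\sigma w)=\frac\vartheta\ell\Big[\frac1w+o(1)\Big]. \tag{21}
$$

Hence $C\to1$ as $\sigma\to0$. With (16) we also obtain $\kappa/\alpha=\ell-1-\gamma+o(1)$. Thus $\alpha\to0$ and $\vartheta\sim\theta_*:=e^{-1-\gamma-\kappa/\alpha}$.

The function $\alpha\Theta^{-1}(\theta)-\theta$ has maximum $I(\alpha)$, attained at $\vartheta$. The function $\alpha\psi(\theta)/\kappa-\theta$ has maximum $\alpha\theta_*/\kappa$, attained at $\theta_*$. By (16) they differ by $O(\alpha\theta_*^{3/2})$ at both points, which proves (20).

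The Fibonacci bound and (15) give $\Theta(\sigma)\le\sigma\alpha_*$. Keeping only the term $a=1$ of the eigenvalue equation at $y=\varphi$ gives $\Theta(\sigma)\ge(\sigma-2)\alpha_*$. By convexity, $\Theta'(\sigma)\to\alpha_*$ as $\sigma\to\infty$. □

The number $\Theta(\sigma)$ is the Stern–Brocot pressure of Kesseböhmer & Stratmann (2007) at $1-\sigma/2$. By their theorem, $1-I(\alpha)/(2\alpha)$ is the Hausdorff dimension of the set where $\Lambda_N/N\to\alpha$. The leading term of (16) appears in Bandtlow *et al.* (2010). Cesaratto & Vallée (2006) have an estimate of the same shape as the second part of (20), for numbers with bounded digit averages.

### 4.2 *The distribution of $L_{N+1}$*

One more factor is needed at low precision. With $\Phi$ denoting Euler's totient, put

$$
D(t)=\frac{2\kappa}t\sum_{q<e^t}\frac{\Phi(q)}{q^2}\,(1-qe^{-t}),\qquad t>0 .
$$

This function is bounded. It tends to $1$ as $t\to\infty$, since $\sum_{q<x}\Phi(q)/q^2\sim(6/\pi^2)\log x$.

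THEOREM 1 Consider a symmetric algorithm with $L_1=1$ and $e_1$ uniform on $(0,1)$. Fix $0<\bar\alpha<\log(1/\varphi)$ and put $v=NI(t/N)$. As $N\to\infty$, uniformly for $0<t\le\bar\alpha N$,

$$
\mathsf P(L_{N+1}\le e^{-t})=(1+o(1))\,C(t/N)\,G(v), \tag{22}
$$

$$
\mathsf P(L_{N+1}>e^{-t})=(1+o(1))\,D(t)\,[1-G(v)]. \tag{23}
$$

*Proof.* Every sequence of admissible pairs $(t,N)$ with $N\to\infty$ has a subsequence of one of the four types below. It suffices to treat each type.

(a) *$v\to\infty$.* Lemma 6 shows that $t\to\infty$ and that $C$ is bounded on $(0,\bar\alpha]$, so (23) will follow from (22). We use exponential tilting, as in Bahadur & Ranga Rao (1960).

Choose $\sigma$ with $\Theta'(\sigma)=t/N$. We may assume $\sigma\to\sigma_0\in[0,\infty)$, and we set $A(0)=1$. Put $b^2=N\sigma^2\Theta''(\sigma)$. By Lemma 4 and (21), $b^2\asymp v$. Let $\mu$ be the image of the measure $e^{\sigma\Lambda_N-N\vartheta}d\mathsf P$ under $\sigma(\Lambda_N-t)$. Then

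$$
\mathsf P(\Lambda_N\ge t)=e^{-v}\int_{[0,\infty)}e^{-y}d\mu(y),\qquad
\hat\mu(\xi)=e^{-N\vartheta-i\xi\sigma t}\,\mathsf Ee^{\sigma(1+i\xi)\Lambda_N}.
$$

We claim that, for each $K$, there is $c>0$ such that

$$
\hat\mu(\xi)=O(e^{-cb^2\xi^2})+o(1/b)\quad\text{uniformly for }|\xi|\le K,\qquad
\hat\mu(\xi/b)\to A(\sigma_0)e^{-\xi^2/2}\quad\text{for fixed }\xi. \tag{24}
$$

Suppose $\sigma_0>0$. For small $|\xi|$ use (15) and Taylor's formula. For the remaining $\xi$, Lemma 4 and compactness show that $\hat\mu(\xi)$ is exponentially small in $N$.

Suppose $\sigma_0=0$. Then (17), (21) and Taylor's formula with integral remainder give

$$
\hat\mu(\xi)=(1+o(1))\exp\Big\{-b^2\xi^2\Big[\int_0^1\frac{1-u}{1+iu\xi}\,du+o(1)\Big]\Big\}+O(e^{2\ell-N\vartheta/2}).
$$

The integral has real part at least $1/[2(1+K^2)]$. Since $N\vartheta\sim v\ell$, the last term is $O(e^{-v})=o(1/b)$. This proves (24).

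Let $f$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and (24) give

$$
b\sqrt{2\pi}\int f\,d\mu\to A(\sigma_0)\int f\,dy .
$$

The function $e^{-y}\mathbf 1\{y\ge0\}$ has majorants and minorants of this kind whose integrals are arbitrarily close to $1$ (Graham & Vaaler, 1981). Hence

$$
\mathsf P(\Lambda_N\ge t)\sim\frac{A(\sigma)e^{-v}}{b\sqrt{2\pi}}=C(t/N)\frac{e^{-v}}{\sqrt{2\pi v}},
$$

and (5) gives (22).

In the other three cases $t/N\to0$, so $C(t/N)\to1$ and $v\sim W(t,N)$. When $t\to\infty$, put $j_\pm=\lfloor t/\rho\pm t^{2/3}\rfloor$. By Lemma 3(i),

$$
\mathsf P(S_{j_-}\ge t-\sqrt t)+\mathsf P(S_{j_+}\le t+\sqrt t)=O(1/t). \tag{25}
$$

(b) *$v$ is bounded and $N\le t^{11/10}$.* By (25) and $\Lambda_{n_j}=S_j$,

$$
\mathsf P(n_{j_+}\le N)-O(1/t)\le\mathsf P(\Lambda_N\ge t)\le\mathsf P(n_{j_-}\le N)+O(1/t).
$$

The event $n_j\le N$ is the event $X_j\ge W(\rho j,N)$. Lemma 3(iii), (7) and the bounded density of $Z$ therefore give

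$$
\mathsf P(\Lambda_N\ge t)=G(W(t,N))+O(t^{-7/30}).
$$

Here $G(W)$ is bounded below, and $1-G(W)\ge ct^{-1/10}$ by (5). So the error is negligible in both tails. By (5) and continuity, $W$ can be replaced by $v$ in both.

In the last two cases $\log(1/v)\sim\kappa N/t\to\infty$. By (5), both assertions reduce to

$$
\mathsf P(\Lambda_N<t)\sim D(t)\,\frac t{\kappa N}. \tag{26}
$$

(c) *$t\to\infty$ and $N>t^{11/10}$.* We show that a single large partial quotient accounts for (26). For fixed $c>0$ and $t-\frac12\sqrt t\le t'\le t$,

$$
\sum_{j\ge1}\mathsf P(a_j>cN,\ S_{j-1}<t')\sim\frac t{c\kappa N}. \tag{27}
$$

Indeed, (8) and Lemma 2 give $\mathsf P(a_j>cN)=[1+O(r^j+1/N)]/(cN\log2)$. By (3), only $j\le m:=\lceil4t\rceil$ contribute. Also $S_{j-1}$ is within $\log2$ of $\log q_{j-1}$, which depends only on $a_1,\dots,a_{j-1}$. So (4) and (25) show that each term with $j>j_+$ is $O(1/(tN))$. For $j\le j_-$, dropping the condition on $S_{j-1}$ changes the term by $O(1/(tN))$. The remaining terms total $O(t^{2/3}/N)$, and (27) follows.

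Fix $0<\eta<1$. Suppose $a_j>(1+\eta)N$ and $S_{j-1}<t-\frac12\sqrt t$. For large $t$, (2) gives

$$
\Lambda_N\le\Lambda_{n_{j-1}+N}\le S_{j-1}+\log(1+1/\eta)<t .
$$

By (4), the pairwise intersections of these events have total probability $O(t^2/N^2)$. Bonferroni's inequality and (27) give

$$
\mathsf P(\Lambda_N<t)\ge\frac{(1+o(1))\,t}{(1+\eta)\kappa N}.
$$

For the upper bound put $Q=t^{1/4}N^{3/4}$. By (4), two of $a_1,\dots,a_m$ exceed $Q$ with probability $O(t^2/Q^2)=o(t/N)$. By (4) and the second moment,

$$
\mathsf P\Big(\sum_{j\le m}a_j\mathbf 1\{a_j\le Q\}>\eta N\Big)=O\Big(\frac{tQ+t^2\log^2Q}{\eta^2N^2}\Big)=o(t/N).
$$

Let $J\le m$ be the first index with $S_J\ge t$. If $\Lambda_N<t$, then $n_J>N$. Outside the two events just bounded, some $j\le J$ must then have $a_j>(1-\eta)N$, and for this index $S_{j-1}<t$. Apply (27) with $c=1-\eta$. Letting $\eta\to0$ proves (26).

(d) *$t$ is bounded.* If $\Lambda_N<t$ and $n_j\le N<n_{j+1}$, then $q_j<e^t$. There are exactly $2\Phi(q)$ words $(a_1,\dots,a_j)$ with $q_j=q$, counting the empty word when $q=1$.

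Fix such a word and put $y=\epsilon_{j+1}$ and $k=N-n_j=N-O(1)$. By (2) and (3), $L_{N+1}=(1-ky)/(q+q_{j-1}y)$. Thus $L_{N+1}>e^{-t}$ means

$$
y<\frac{1-qe^{-t}}{k+q_{j-1}e^{-t}} .
$$

For large $N$ this inequality already implies $N<n_{j+1}$. Since $|de_1/dy|=(q+q_{j-1}y)^{-2}$, the word contributes $[1+O(1/N)](1-qe^{-t})/(Nq^2)$. Summation gives (26). □

Over a wide range the formulae need no spectral quantities.

COROLLARY 1 If $t\to\infty$ and $W(t,N)=o(t^{1/3})$, then

$$
\mathsf P(L_{N+1}\le e^{-t})\sim G(W(t,N)),\qquad \mathsf P(L_{N+1}>e^{-t})\sim1-G(W(t,N)).
$$

In particular, the variable $Z_N$ in (1) tends to $Z$ in law.

*Proof.* The assumptions imply $t/N\to0$. By (20), $v=W[1+O(\sqrt{W/t})]$, so $v\sim W$ and $v-W\to0$. Apply Theorem 1 and (5).

For $t=\kappa N/(\log N-\log\log N-\gamma+z)$ with $z=o(\log N)$, (6) gives

$$
\log W(t,N)=-1-z+o(1). \tag{28}
$$

Hence $\mathsf P(Z_N\le z)\to G(e^{-1-z})=\mathsf P(Z\le z)$ for fixed $z$. □

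## 5. Asymptotic performance

### 5.1 *Sums of partial quotients*

For a non-decreasing sequence $v_j\ge1$ write

$$
\Sigma(v)=\sum_j\frac{\sqrt{v_j}\,e^{-v_j}}{j}.
$$

Only large indices matter in this section. We shall use the following consequence of (6) and (7). If $t,t'=\rho j+O(j^{2/3})$ and $1\le u=O(\log\log j)$, then

$$
W(t,n)\ge u\quad\Longrightarrow\quad n=O(j\log j)\ \text{ and }\ W(t',n)\ge u-o(1). \tag{29}
$$

The next proof adapts the method of Erdős (1942).

LEMMA 7 Let $(v_j)$ be non-decreasing with $v_j\asymp\log\log j$. Almost surely, $\limsup(X_j-v_j)$ equals $-\infty$ if $\Sigma(v)<\infty$, and $+\infty$ otherwise.

*Proof.* Adding a constant to $v_j$ affects neither the hypotheses nor the convergence of $\Sigma(v)$. It is therefore enough to prove that the upper limit is $\le0$ in the first case and $\ge0$ in the second.

Put $j_k=\lfloor e^{k/\log k}\rfloor$, $u_k=v_{j_k}\asymp\log k$ and $\pi_k=u_k^{-1/2}e^{-u_k}$. Since $j_{k+1}/j_k-1\sim1/\log k$, the series $\Sigma(v)$ and $\sum\pi_k$ converge together. A prime will mark a variable computed from the partial quotients that follow a given index $i$, so that $U_{i+d}=U_i+U'_d$.

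*Convergence.* Let $i$ be the first index in $[j_k,j_{k+1})$ with $X_i\ge u_k$, if there is one. Put $\theta=u_k/m_i$ and $d=j_{k+2}-i$. By (13), $U_i(\theta)\ge u_k$. Also $d\to\infty$ with $k$, and $m_d\theta\le c$ for a constant $c$.

By (4) and Lemma 3(iii), given $a_1,\dots,a_i$, the event $X'_d\ge c$ has probability at least $G(c)/4$. On this event $U'_d(\theta)>0$, so $X_{j_{k+2}}\ge u_k$. Therefore

$$
\mathsf P\Big(\max_{j_k\le i<j_{k+1}}X_i\ge u_k\Big)\le\frac4{G(c)}\,\mathsf P(X_{j_{k+2}}\ge u_k)=O(\pi_k),
$$

and the Borel–Cantelli lemma applies.

*Divergence.* Let $E_k=\{u_k\le X_{j_k}<u_k+1\}$. By Lemma 3(iii) and (5), $\mathsf P(E_k)\asymp\pi_k$. For large $k<l$ put

$$
i=j_k,\qquad x=j_k/j_l,\qquad d=j_l-j_k,\qquad\theta=u_l/m_{j_l}.
$$

On $E_k\cap E_l$, (13) gives $U_{j_l}(\theta)\ge u_l$ and $U_{j_k}(\theta)\le xu_l(1-\log x)+1$. Hence

$$
U'_d(\theta)\ge u_l(1-x+x\log x)-1\ge-1 .
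$$

If $x\le u_l^{-2}$, it follows that $X'_d\ge u_l-2$. Then (4) and Lemma 3(iii) give $\mathsf P(E_k\cap E_l)=O(\pi_k\pi_l)$.

If $x>u_l^{-2}$, we use instead

$$
U'_d(\theta/e)=\frac{U'_d(\theta)+m_d\theta}e\ge\frac{(1-x)u_l-1}e .
$$

By (4) and Lemma 3(ii), $\mathsf P(E_k\cap E_l)=O(\pi_ke^{-(1-x)u_l/e})$. Now $\log(1/x)\ge(l-k)/(3\log l)$. So these $l$ satisfy $l-k=O(\log^2k)$ and $(1-x)u_l\ge c\min(l-k,\log k)$. For fixed $k$, their total contribution is $O(\pi_k)$.

The inequality of Kochen & Stone (1964), valid when $\sum\mathsf P(E_k)=\infty$, now gives

$$
\mathsf P(E_k\text{ infinitely often})\ge\limsup_{n\to\infty}\frac{\big(\sum_{k\le n}\mathsf P(E_k)\big)^2}{\sum_{k,l\le n}\mathsf P(E_k\cap E_l)}>0 .
$$

Finally take $i=1$. Since $n'_j\le n_{j+1}$, we have $X'_j\ge W(\rho j,n_{j+1})$. By (29), the Gauss map sends the set $\{\limsup(X_j-v_j)\ge0\}$ into itself. This set has positive measure, so by ergodicity it has full measure. □

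### 5.2 *Almost sure bounds for $L_{N+1}$*

THEOREM 2 Consider a symmetric algorithm with $L_1=1$ and $e_1$ uniform on $(0,1)$, and let $t_N>0$.

(i) Suppose that $v_N=W(t_N,N)$ is non-decreasing and at least $1$. The probability that $L_{N+1}\le e^{-t_N}$ infinitely often is $0$ if $\sum_N\sqrt{v_N}\,e^{-v_N}/N$ converges, and $1$ if it diverges.

(ii) Suppose that $t_N/N$ is non-increasing. The probability that $L_{N+1}>e^{-t_N}$ infinitely often is $0$ if $\sum_Nt_N/N^2$ converges, and $1$ if it diverges.

*Proof.* By Lemma 3(i), $S_j=\rho j+O(j^{2/3})$ almost surely.

(i) The event at time $N$ is $W(\Lambda_N,N)\ge v_N$. By monotonicity, the $N$th partial sum of $\Sigma(v)$ is at least $\sqrt{v_N}\,e^{-v_N}\log N$.

Suppose $\Sigma(v)<\infty$. Then $v_N\ge\log\log N$ eventually. Replacing $v_N$ by $\min(v_N,2\log\log N)$ preserves convergence, so we may assume $v_N\asymp\log\log N$. If the event occurs with $n_j\le N<n_{j+1}$, then

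$$
W(S_{j+1},n_j)\ge v_N\ge v_j .
$$

For large $j$, (29) gives $X_j\ge v_j-1$. By Lemma 7 this happens only finitely often.

Suppose $\Sigma(v)=\infty$. Replacing $v_N$ by $\max(v_N,\frac12\log\log N)$ preserves divergence. Indeed, if infinitely many terms change, the bound above makes the new partial sums unbounded. The convergent case shows that $W(\Lambda_N,N)<2\log\log N$ eventually, so we may also truncate $v_N$ at $2\log\log N$.

Grouping the terms with $j^2\le N<(j+1)^2$ shows that the series for the sequence $(v_{j^2})$ diverges too. By Lemma 7, $X_j\ge v_{j^2}+1$ infinitely often. For large such $j$, (29) gives $n_j\le j^2$ and

$$
W(S_j,n_j)\ge v_{j^2}\ge v_{n_j}.
$$

So the event occurs at $N=n_j$.

(ii) Put $\beta_N=t_N/N$. The series converges together with $\sum_k\beta_{2^k}$.

If it converges, monotonicity gives $\beta_N=o(1/\log N)$. An occurrence with $2^k\le N<2^{k+1}$ implies $\Lambda_{2^k}<2^{k+1}\beta_{2^k}$. By (23), (20) and (5), this has probability $O(\beta_{2^k})$. The Borel–Cantelli lemma applies.

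If it diverges, $(t_N)$ is unbounded. Let $N_j$ be the first $N$ with $t_N\ge2\rho j$. Then $N_j\to\infty$ and

$$
\sum_j\frac1{N_j}\ge\frac12\sum_k2^{-k}\,\#\{j:N_j\le2^k\}\ge\frac12\sum_k\Big(\frac{\beta_{2^k}}{2\rho}-2^{-k}\Big)=\infty .
$$

The Borel–Bernstein theorem (Khinchin, 1964) states that almost surely $a_j>b_j$ infinitely often whenever $b_j\ge1$ and $\sum1/b_j=\infty$. Hence $a_{j+1}>2N_j$ infinitely often. For large such $j$, (2) gives

$$
\Lambda_{N_j}\le\Lambda_{n_j+N_j}\le S_j+\log2<2\rho j\le t_{N_j}.
$$

□

COROLLARY 2 For almost all $e_1$,

$$
\liminf_{N\to\infty}\Big[\frac{\pi^2N}{12\log(1/L_{N+1})}-\log N+\log\log N+\log\log\log N\Big]=-1-\gamma .
$$

Moreover, the bound $L_{N+1}\le\exp\{-N/[\log N\,(\log\log N)^c]\}$ holds for all large $N$ with probability $1$ if $c>1$, and with probability $0$ if $c\le1$.

*Proof.* Theorem 2(i) with $v_N=(1\pm\eta)\log\log N$ gives $\limsup W(\Lambda_N,N)/\log\log N=1$. The first assertion follows from (28) and the monotonicity of $W$ in $t$. The second is Theorem 2(ii). □

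## REFERENCES

BAHADUR, R. R. & RANGA RAO, R. 1960 On deviations of the sample mean. *Ann. Math. Statist.*, **31**, 1015–1027.

BANDTLOW, O. F., FIALA, J., KLEBAN, P., & PRELLBERG, T. 2010 Asymptotics of the Farey fraction spin chain free energy at the critical point. *J. Stat. Phys.*, **138**, 447–464.

BERGER, Q. 2019 Notes on random walks in the Cauchy domain of attraction. *Probab. Theory Related Fields*, **175**, 1–44.

BERTHÉ, V., CESARATTO, E., ROTONDO, P., & SAFE, M. D. 2022 Lochs-type theorems beyond positive entropy. arXiv:2202.04008.

CESARATTO, E. & VALLÉE, B. 2006 Hausdorff dimension of real numbers with bounded digit averages. *Acta Arith.*, **125**, 115–162.

DEIMLING, K. 1985 *Nonlinear Functional Analysis*. Berlin: Springer.

DIAMOND, H. G. & VAALER, J. D. 1986 Estimates for partial sums of continued fraction partial quotients. *Pacific J. Math.*, **122**, 73–82.

ERDŐS, P. 1942 On the law of the iterated logarithm. *Ann. Math.*, **43**, 419–436.

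GRAHAM, S. W. & VAALER, J. D. 1981 A class of extremal functions for the Fourier transform. *Trans. Amer. Math. Soc.*, **265**, 283–302.

HEINRICH, L. 1987 Rates of convergence in stable limit theorems for sums of exponentially ψ-mixing random variables with an application to metric theory of continued fractions. *Math. Nachr.*, **131**, 149–165.

HENSLEY, D. 2000 The statistics of the continued fraction digit sum. *Pacific J. Math.*, **192**, 103–120.

JAIN, N. C. & PRUITT, W. E. 1987 Lower tail probability estimates for subordinators and nondecreasing random walks. *Ann. Probab.*, **15**, 75–101.

KATO, T. 1966 *Perturbation Theory for Linear Operators*. Berlin: Springer.

KESSEBÖHMER, M. & SLASSI, M. 2008 Large deviation asymptotics for continued fraction expansions. *Stoch. Dyn.*, **8**, 103–113.

KESSEBÖHMER, M. & STRATMANN, B. O. 2007 A multifractal analysis for Stern–Brocot intervals, continued fractions and Diophantine growth rates. *J. Reine Angew. Math.*, **605**, 133–163.

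KHINCHIN, A. YA. 1964 *Continued Fractions*. Chicago: University of Chicago Press.

KOCHEN, S. & STONE, C. 1964 A note on the Borel–Cantelli lemma. *Illinois J. Math.*, **8**, 248–251.

MAYER, D. H. 1990 On the thermodynamic formalism for the Gauss map. *Commun. Math. Phys.*, **130**, 311–333.

MIJNHEER, J. L. 1975 *Sample Path Properties of Stable Processes*. Amsterdam: Mathematisch Centrum.

PRELLBERG, T. & SLAWNY, J. 1992 Maps of intervals with indifferent fixed points: thermodynamic formalism and phase transitions. *J. Stat. Phys.*, **66**, 503–514.

PRONZATO, L., WYNN, H. P., & ZHIGLJAVSKY, A. A. 2001 Analysis of performance of symmetric second-order line search algorithms through continued fractions. *IMA J. Math. Control Inform.*, **18**, 281–296.

ZOLOTAREV, V. M. 1986 *One-dimensional Stable Distributions*. Providence: American Mathematical Society.
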